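\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\allowdisplaybreaks

\title{Flexible-Voter Representation for All Committee Sizes at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flexible-voter representation (FVR) limits the number of voters who approve many candidates but fewer than $t$ members of the elected committee.
Its optimal guarantees are known when the committee size is fixed.
We ask whether a single ranking of the candidates can provide them at every prefix, and show that this is always possible if and only if $t=1$.
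For $t\ge 2$, every election still admits a ranking that is within a factor of $O(\sqrt{t}\log^3 t)$ of the optimal guarantee for all committee sizes and all flexibility thresholds.
The factor depends on $t$ alone, and such a ranking can be found in expected polynomial time.
\end{abstract}

\section{Introduction}

Many collective decisions are made before the number of winners is known.
A panel orders grant proposals while its budget is still under negotiation, and a department keeps a waiting list in case further positions open up.
The outcome of such an election is a ranking, whose first $k$ candidates win if $k$ places become available.
In multi-winner voting, the requirement that winning committees be nested in this way is called \emph{committee monotonicity} \citep{EFSS17}.

We study what this requirement does to the veto power of groups of voters.
Building on the proportional veto principle of \citet{Moul81}, \citet{HPS25} introduced \emph{flexible-voter representation (FVR)} for approval ballots.
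They call a voter $s$-flexible if she approves at least an $s$-fraction of the candidates, and they bound the share of the electorate that is $s$-flexible and yet approves fewer than $t$ of the $k$ winners.
The best possible bound is the probability that a random committee fails such a voter.
For example, with $s=1/2$ and $t=2$, it tends to $(k+1)/2^k$ as the number of candidates grows.

The guarantee thus has three parameters: $s$, $t$, and $k$.
\citet{HPS25} proved that one rule can be optimal for all $s$, and that one rule cannot in general be optimal for all $t$.
They kept $k$ fixed throughout.
Our question concerns this remaining parameter: \emph{can one ranking give flexible voters the optimal protection at every committee size?}

There is reason to expect a conflict when $t\ge 2$.
If seats are scarce, it pays to concentrate them on like-minded voters, so that at least these voters reach $t$ approved members.
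If seats are plentiful, it pays to spread them out, so that hardly anyone falls short.
A ranking has to do both.
Moreover, the bounds shrink exponentially along the ranking, so a tiny group that was neglected early on can violate them by a large factor later.

\subsection{Overview of Results}

In Section~\ref{sec:one}, we treat $t=1$.
A greedy rule produces a ranking whose prefixes meet the optimal guarantee for all $k$ and all $s$ (Theorem~\ref{thm:one}).
When it fills position~$k$, an unrepresented voter who disapproves $d\ge k$ candidates has weight $1/\binom{d}{k}$.

In Section~\ref{sec:many}, we turn to $t\ge 2$.
For every such $t$, exact optimality is impossible: there is an instance in which the guarantees for one threshold $s$ and two consecutive committee sizes cannot be met by nested committees (Theorem~\ref{thm:impossible}).

Our main result is that the conflict does not build up along the ranking.
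Every instance has a ranking that is within a factor of $O(\sqrt t\log^3 t)$ of the optimal guarantee for all $k$ and $s$, however many voters and candidates there are.
In fact, a uniformly random ranking has this property with probability at least $1/2$ (Theorem~\ref{thm:main}).
The price of committee monotonicity is therefore exactly $1$ for $t=1$, and a finite constant greater than $1$ for each $t\ge2$.
If $t$ is unknown as well, one ranking achieves a factor of $O(t^{3/2}\log^5(t+1))$ for every $t$ (Corollary~\ref{cor:main}).
We do not determine whether the price must grow with $t$.

\subsection{Additional Discussion}

The closest work is that of \citet{HPS25}.
Theorem~\ref{thm:one} is a short step from their sequential algorithm, whose weights for $t=1$ turn out to be essentially independent of the target size.
For $t\ge2$, adding up their scores over all sizes gives a factor linear in the number $m$ of candidates.
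Example~\ref{ex:potential} shows that even the best voter-by-voter potential of this kind loses a factor of $\Omega(\log m)$, so our main theorem needs a different argument.

Proportionality at every prefix was studied for approval ballots by \citet{SLBPE17}, whose guarantees apply to groups with commonly approved candidates.
For ranked ballots, \citet{AGL26} extended the proportional veto core to committees, including committee monotone rules, and \citet{MK26} extended it to rankings.
These notions rely on agreement within a group, which FVR does not require.
The position at which a voter obtains her $t$-th approved candidate is also the cover time in generalized min-sum set cover \citep{AGY09}.
That problem concerns the average cover time, whereas we control its entire tail.

Our main proof borrows several ideas from analysis.
We dominate a sharp cutoff by a diffusion kernel at a square-root loss, and then prove a weak-type maximal inequality for the diffusion.
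\citet{SS26} follow this plan for Euclidean balls, with a logarithmic loss in the second step.
Lemma~\ref{lem:few} is a bound of a similar kind, proved from the maximal theorem of \citet{Rota62} and \citet{Ste70}.
To remove all dependence on $m$, we use the forward--backward martingale decomposition of \citet{LZ88}, which \citet{NPSS06} applied to reversible Markov chains in discrete time.

\section{One Approved Member}
\label{sec:one}

\subsection{Preliminaries}

An instance has a set $N$ of $n$ voters, a set $M$ of $m$ candidates, and an approval set $A_i\subseteq M$ of size $\ell_i$ for each voter $i$.
We write $\Omega_k$ for the collection of committees of size $k$.
Voter $i$ \emph{$t$-disapproves} a committee $W$ if $|A_i\cap W|<t$.
Since she is $s$-flexible exactly when $\ell_i\ge\lceil sm\rceil$, we index flexibility thresholds by integers $\ell\in\{1,\dots,m\}$.
Let
\begin{align*}
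F_t(\ell,W)&:=\frac1n\,\bigl|\{i\in N : \ell_i\ge \ell \text{ and } |A_i\cap W|<t\}\bigr|,\\
H_t(\ell,k)&:=\sum_{z=0}^{t-1}\binom{\ell}{z}\binom{m-\ell}{k-z}\Big/\binom{m}{k}.
\end{align*}
The quantity $H_t(\ell,k)$ is the probability that a voter with $\ell$ approvals $t$-disapproves a uniformly random member of $\Omega_k$.
It is nonincreasing in $\ell$ and in $k$.

For $t\le k<m$, \citet[Theorems 3.1 and 3.4]{HPS25} showed that every instance has a committee $W\in\Omega_k$ with $F_t(\ell,W)\le H_t(\ell,k)$ for all $\ell$, and that no smaller bound is possible.
Indeed, if each ballot of size $\ell$ is cast once, then equality holds for every committee.

Given a ranking of $M$, we denote the set of its first $k$ candidates by $W_k$.

\begin{definition}
A ranking is \emph{$\alpha$-FVR for $t$} if
\[
F_t(\ell,W_k)\le\alpha\cdot H_t(\ell,k)\qquad\text{for all $1\le \ell\le m$ and $t\le k<m$.}
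\]
A ranking rule is \emph{FVR-optimal for $t$} if its output is always $1$-FVR for $t$.
\end{definition}

\subsection{Optimal Ranking Rule}

Let $d_i:=m-\ell_i$.
The rule $R_{\mathrm{seq}}$ fills the positions in order.
At position $k$, let $V_k$ consist of the voters with $A_i\cap W_{k-1}=\emptyset$ and $d_i\ge k$.
The rule appends a candidate $a\notin W_{k-1}$ with the largest score
\[
\sum_{i\in V_k:\ a\in A_i}1\Big/\binom{d_i}{k}.
\]
Its first step is the optimal single-winner rule of \citet{HPS25}.
More generally, if their sequential algorithm is run with $t=1$ and target size $k'\ge k$, then its weights in round $k$ are proportional to ours on the voters with $d_i\ge k'$.

\begin{theorem}\label{thm:one}
The polynomial-time rule $R_{\mathrm{seq}}$ is FVR-optimal for $t=1$.
\end{theorem}

\begin{proof}
Consider the potential
\[
\Phi_k:=\frac1n\sum_{i:\ A_i\cap W_k=\emptyset}\frac{1}{H_1(\ell_i,k)}
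=\frac1n\sum_{i:\ A_i\cap W_k=\emptyset}\binom mk\Big/\binom{d_i}{k},
\]
which satisfies $\Phi_0=1$.
Suppose that the $k$-th candidate is drawn uniformly from $M\setminus W_{k-1}$.
Only voters in $V_k$ can contribute to $\Phi_k$.
A voter $i\in V_k$ stays unrepresented with probability $\frac{d_i-k+1}{m-k+1}$, in which case her term is multiplied by the reciprocal of this probability.
The expected value of $\Phi_k$ is therefore at most $\Phi_{k-1}$.
The choice of $R_{\mathrm{seq}}$ minimizes $\Phi_k$, so $\Phi_k\le1$ for all $k$.
Finally, each voter counted by $F_1(\ell,W_k)$ adds at least $1/(nH_1(\ell,k))$ to $\Phi_k$, which gives $F_1(\ell,W_k)\le \Phi_k\cdot H_1(\ell,k)$.
\end{proof}

\section{Multiple Approved Members}
\label{sec:many}

\subsection{Lower Bound}

We first turn the tension described in the introduction into an impossibility.
In the instance below, the candidates form two parties.
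An optimal committee must be lopsided at size $k$ and balanced at size $k+1$, and one additional seat cannot bridge the difference.

\begin{theorem}\label{thm:impossible}
Let $t\ge2$, and let $k=j^2+j\ge t$ for a positive even integer $j$.
There are an instance and a threshold $\ell$ such that no committees $W\subset W'$ of sizes $k$ and $k+1$ satisfy both $F_t(\ell,W)\le H_t(\ell,k)$ and $F_t(\ell,W')\le H_t(\ell,k+1)$.
In particular, no ranking rule is FVR-optimal for $t$.
\end{theorem}

\begin{proof}
Choose a rational $s$ with $\frac{t-1}{k}<s<\frac{t-1}{k-1}$, so that $0<s<1$.
Let $0<\varepsilon<\min\{s,1-s\}$ be rational, and let $m$ be a large even number for which $(s\pm\varepsilon)m/2$ are integers.
Split $M$ into halves $M_+$ and $M_-$.
There is one voter for each set consisting of an $(s+\varepsilon)$-fraction of one half and an $(s-\varepsilon)$-fraction of the other.
Every voter approves $\ell:=sm$ candidates.

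Take a committee $X$ of size $q\in\{k,k+1\}$.
Let $\sigma\in\{\pm1\}^q$ list the parties of its members, and call $y:=\sum_a\sigma_a$ its \emph{imbalance}.
By symmetry, $F_t(\ell,X)$ depends on $X$ only through $q$ and $y$.
For $x\in[0,1]^q$, let $P(x)$ be the probability of fewer than $t$ successes in independent trials with success probabilities $x_1,\dots,x_q$.
Then
\begin{equation}\label{eq:limit}
\lim_{m\to\infty}\bigl(F_t(\ell,X)-H_t(\ell,q)\bigr)
=\frac{P(s\mathbf 1+\varepsilon\sigma)+P(s\mathbf 1-\varepsilon\sigma)}{2}-P(s\mathbf 1).
\end{equation}
The polynomial $P$ is symmetric and affine in each variable.
Its mixed second derivatives at $s\mathbf 1$ all equal $\beta_q:=b(t-1)-b(t-2)$, where $b$ is the mass function of $\mathrm{Bin}(q-2,s)$.
As $\sum_{a<a'}\sigma_a\sigma_{a'}=(y^2-q)/2$, the right-hand side of \eqref{eq:limit} is
\[
\tfrac12\,\beta_q\,(y^2-q)\,\varepsilon^2+O(\varepsilon^4).
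\]
There are finitely many pairs $(q,y)$.
Hence, by fixing a small $\varepsilon$ and then a large $m$, we ensure that $F_t(\ell,X)>H_t(\ell,q)$ whenever $\beta_q(y^2-q)>0$.

We have $b(t-2)>0$ and $\frac{b(t-1)}{b(t-2)}=\frac{(q-t)s}{(t-1)(1-s)}$, so $\beta_q$ has the sign of $(q-1)s-(t-1)$.
Our choice of $s$ gives $\beta_k<0<\beta_{k+1}$.

Now suppose that $W$ meets its guarantee.
Its imbalance then satisfies $y^2\ge k>j^2$.
Since $k$ is even, so is $y$, and therefore $|y|\ge j+2$.
The imbalance $y'$ of $W'$ differs from $y$ by one.
It follows that $(y')^2\ge(j+1)^2>k+1$, so $W'$ violates its guarantee.
\end{proof}

\subsection{Approximately Optimal Rankings}

How much must be given up?
A first attempt is to imitate Theorem~\ref{thm:one}: for each voter, find a supermartingale along a random ranking that dominates $\I[|A_i\cap W_k|<t]/H_t(\ell_i,k)$, and greedily keep the average of these supermartingales from rising.
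The resulting factor is the initial value of this average, and it can be unbounded.

\begin{example}\label{ex:potential}
Let $t=2$, and consider a voter who approves a set $A$ of $m/2$ candidates.
Stop at the position $\zeta$ of her first approved candidate.
For $2\le k\le m/2$, the event $|A\cap W_k|=1$ is at least as likely as $|A\cap W_k|=0$, so
\[
\Pr[\zeta=k]=\frac{\Pr[|A\cap W_k|=1]}{k}\ge \frac{H_2(m/2,k)}{2k}.
\]
By optional stopping, any dominating nonnegative supermartingale starts at a value of at least $\sum_{k=2}^{m/2}\frac1{2k}=\Omega(\log m)$.
\end{example}

This calculation lets each voter pick her own worst position, whereas a violation of FVR needs many voters to fail at the same position.
By treating the voters jointly, we can eliminate the dependence on $m$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every instance, every $t\ge1$, and every $\alpha\ge1$, a uniformly random ranking is $\alpha$-FVR for $t$ with probability at least
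\[
1-\frac{C\sqrt t\,\ln^3(t+1)}{\alpha}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
In every instance, the following rankings exist and can be found in expected polynomial time:
\begin{enumerate}
\item[(a)] for any given $t\ge2$, a ranking that is $O(\sqrt t\log^3t)$-FVR for $t$;
\item[(b)] a single ranking that is $O(t^{3/2}\log^5(t+1))$-FVR for every $t\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
With suitable constants, a random ranking succeeds with probability at least $1/2$.
For (b), this uses a union bound and the convergence of $\sum_t 1/(t\ln^2(t+1))$.
Success can be checked in polynomial time, so we sample until it occurs.
\end{proof}

The rest of this section is devoted to the proof of Theorem~\ref{thm:main}.

\subsection{Smoothing and Maximal Inequalities}

From now on, $W_0\subset W_1\subset\dots\subset W_m$ are the prefixes of a uniformly random ranking.
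For functions on $\Omega_k$, the mean $\E f$, the inner product $\langle f,g\rangle$, and the $L^2$ norm $\|f\|$ refer to the uniform distribution.
Define the averaging operators
\[
Df(W):=\frac{1}{m-|W|}\sum_{a\notin W}f(W\cup\{a\}),\qquad
Uf(W):=\frac1{|W|}\sum_{a\in W}f(W\setminus\{a\}).
\]
They are adjoint, so $K:=UD$ is self-adjoint with spectrum in $[0,1]$.
They also describe one step along the ranking in each direction:
\begin{equation}\label{eq:steps}
\begin{aligned}
\E[f(W_{k+1})\mid W_0,\dots,W_k]&=Df(W_k),\\
\E[f(W_{k-1})\mid W_k,\dots,W_m]&=Uf(W_k).
\end{aligned}
\end{equation}

To \emph{shuffle} a committee or a ranking, we let each pair of candidates trade places at the rings of an independent Poisson clock of rate $1/m$.
Let $T_\tau f$ be the expected value of $f$ after shuffling for time $\tau$.
The operators $T_\tau$ form a symmetric Markov semigroup.
They commute with $D$, because $D$ commutes with every permutation of the candidates.
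On $\Omega_k$, the operator $K$ performs each swap of a member with a non-member with probability $\frac1{k(m-k+1)}$.
Hence, on $\Omega_k$,
\begin{equation}\label{eq:generator}
T_\tau=\exp\bigl(-\tau k\theta_k(I-K)\bigr),\qquad\text{where }\theta_k:=\frac{m-k+1}{m}.
\end{equation}

Given a real number $\kappa>0$, for integers $\kappa<k\le k'<m$ we put
\[
\tau_k:=\ln\frac{k}{k-\kappa},\qquad Q_{k,k'}:=T_{\tau_k-\tau_{k'}}D^{k'-k}.
\]
These are averaging operators that preserve means, and $Q_{k,k'}Q_{k',k''}=Q_{k,k''}$.

\begin{definition}
A family of functions $Y_k:\Omega_k\to\mathbb R_{\ge0}$, indexed by $\kappa<k<m$, is \emph{$\kappa$-consistent} if $Y_k\ge Q_{k,k'}Y_{k'}$ whenever $k<k'$.
\end{definition}

Nonnegative combinations of $\kappa$-consistent families are $\kappa$-consistent.
The first lemma bounds a voter's dissatisfaction by such a family.
Its idea is to start from the largest committee that she can $t$-disapprove and shrink it at random, while shuffling just enough to keep about $t-1$ approved members in it.

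\begin{lemma}\label{lem:smooth}
Let $t\ge2$ and $\eta:=1/(3t^2)$.
Let $A\subseteq M$ have size $\ell\ge t$, let $L$ be a real number with $L\le\ell<(1+\eta)L$, and put $\kappa:=(t-1)m/L$.
\begin{enumerate}
\item[(a)] If $k<m$ and $k\le(1+\eta)\kappa$, then $H_t(\ell,k)\ge1/(7\sqrt t)$.
\item[(b)] There is a $\kappa$-consistent family $(G_k)$ with $\E G_k\le1$ such that, for all $\kappa<k<m$ and $W\in\Omega_k$,
\[
\I[|A\cap W|<t]\le7\sqrt t\cdot H_t(\ell,k)\cdot G_k(W).
\]
\end{enumerate}
\end{lemma}

The next two lemmas say that a consistent family is unlikely to become large along a random ranking.
One applies to any short list of sizes.

\begin{lemma}\label{lem:few}
Let $(Y_k)$ be $\kappa$-consistent with $\E Y_k\le\varepsilon$ for all $k$.
For any $J$ sizes $\kappa<k_1<\dots<k_J<m$ and any $\lambda>0$,
\[
\Pr\Bigl[\max_jY_{k_j}(W_{k_j})\ge\lambda\Bigr]\le e^3\bigl(1+\ln(J+2)\bigr)^2\cdot\frac{\varepsilon}{\lambda}.
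\]
\end{lemma}

Lemmas~\ref{lem:smooth} and~\ref{lem:few} are proved in Appendix~\ref{app:omitted}.
The other maximal inequality is the heart of the argument.
It covers all sufficiently large sizes at a constant cost.

\begin{lemma}\label{lem:large}
Let $(Y_k)$ be $\kappa$-consistent with $\E Y_k\le\varepsilon$ for all $k$.
For any $\lambda>0$,
\[
\Pr\bigl[Y_k(W_k)\ge\lambda\text{ for some $k<m$ with }k-\kappa\ge\kappa\theta_k\bigr]\le\frac{164\,\varepsilon}{\lambda}.
\]
\end{lemma}

\begin{proof}
By scaling, assume that $\lambda=1$.
The sizes in question, if there are any, form an interval $\{k_0,\dots,m-1\}$.
For $k_0\le k<m-1$, equation~\eqref{eq:generator} shows that $Q_{k,k+1}=S_kD$, where $S_k:=\exp(-r_k(I-K))$ and
\[
0<r_k=k\theta_k\ln\left(1+\frac{\kappa}{(k-\kappa)(k+1)}\right)\le\frac{\kappa\theta_k}{k-\kappa}\le1 .
\]

We begin by truncating.
Let
\[
w_k:=\min\{Y_k,1\},\qquad h_k:=Dw_{k+1},\qquad g_k:=w_k-S_kh_k .
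\]
The function $S_kh_k=Q_{k,k+1}w_{k+1}$ is at most $1$ and at most $Y_k$, so $g_k\ge0$.
Also, $\E g_k=\E w_k-\E w_{k+1}$.
Consider the nonnegative quantities
\[
\mathcal E_k:=\|w_{k+1}\|^2-\|h_k\|^2,\qquad \mathcal E'_k:=\|h_k\|^2-\|S_kh_k\|^2 .
\]
Since $w_k^2-(S_kh_k)^2\le2g_k$, we have $\mathcal E_k+\mathcal E_k'\le\|w_{k+1}\|^2-\|w_k\|^2+2\E g_k$.
Summing over $k$ and using $w_{m-1}^2\le w_{m-1}$ yields
\begin{equation}\label{eq:energy}
\sum_{k}(\mathcal E_k+\mathcal E'_k)\le\|w_{m-1}\|^2+2\E w_{k_0}-2\E w_{m-1}\le2\varepsilon .
\end{equation}

Next, we express the effect of shuffling through $K$.
Let $\varphi_k(x):=(1-e^{-r_kx})/x$, with $\varphi_k(0):=r_k$, and let $v_k$ be the result of applying the operator $\varphi_k(I-K)$ to $h_k$.
Then $(I-K)v_k=(I-S_k)h_k$.
Because $r_k\le1$, we have $0\le\varphi_k\le1$, and hence $x\varphi_k(x)^2\le1-e^{-2r_kx}$ on $[0,1]$.
By the spectral theorem,
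\begin{equation}\label{eq:spectral}
\langle v_k,(I-K)v_k\rangle\le\langle h_k,(I-S_k^2)h_k\rangle=\mathcal E_k'.
\end{equation}
The increments along the ranking now decompose as
\[
w_{k+1}(W_{k+1})-w_k(W_k)=\xi_k+\xi_k'+\xi_k''-g_k(W_k),
\]
where
\begin{align*}
\xi_k&:=w_{k+1}(W_{k+1})-Dw_{k+1}(W_k),\\
\xi_k'&:=v_k(W_k)-Dv_k(W_{k-1}),\\
\xi_k''&:=Dv_k(W_{k-1})-UDv_k(W_k).
\end{align*}
By \eqref{eq:steps}, each of $(\xi_k)$ and $(\xi_k')$ is a martingale difference sequence when the ranking is revealed from the top.
Likewise, $(\xi''_k)$ is one, in decreasing order of $k$, when the ranking is revealed from the bottom.
By \eqref{eq:spectral}, their second moments satisfy
\begin{align*}
\E\xi_k^2&=\mathcal E_k,\\
\E(\xi_k')^2&=\|v_k\|^2-\|Dv_k\|^2=\langle v_k,(I-K)v_k\rangle\le\mathcal E_k',\\
\E(\xi_k'')^2&=\|Dv_k\|^2-\|Kv_k\|^2=\langle v_k,K(I-K)v_k\rangle\le\mathcal E_k'.
\end{align*}

Suppose that $Y_k(W_k)\ge1$ for some $k\ge k_0$.
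As every $g_j$ is nonnegative,
\[
1=w_k(W_k)\le w_{k_0}(W_{k_0})+\sum_{j<k}\xi_j+\sum_{j<k}\xi_j'+\sum_{j<k}\xi_j'',
\]
so one of the four terms is at least $1/4$.
If it is the last, then some tail sum $\sum_{j\ge i}\xi_j''$ has absolute value at least $1/8$.
We apply Markov's inequality to the first term, and Kolmogorov's maximal inequality to the three martingales.
Together with \eqref{eq:energy}, this bounds the probability by
\[
4\varepsilon+16\sum_k\mathcal E_k+16\sum_k\mathcal E_k'+64\sum_k\mathcal E'_k\le164\,\varepsilon.\qedhere
\]
\end{proof}

\subsection{Combining the Flexibility Levels}

The parameter $\kappa$ depends on the length of a voter's ballot.
We therefore sort the voters into narrow classes, apply the lemmas within each class, and add up the results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t=1$, the proof of Theorem~\ref{thm:one} shows that $(\Phi_k)$ is a nonnegative supermartingale starting at $1$.
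It ever exceeds $\alpha$ with probability at most $1/\alpha$, which suffices.

Let $t\ge2$, and write $H:=H_t$ and $\eta:=1/(3t^2)$.
Below, $C_1$ and $C_2$ are absolute constants.
For $b\ge0$, \emph{block}~$b$ consists of the voters with $\ell_i\ge t$ and $\ell_i\in[2^b,2^{b+1})$.
Cutting this interval into $3t^2$ half-open intervals of equal length divides the block into \emph{classes}.

\paragraph{One class.}
Consider a class $c$ with $n_c>0$ voters, and let $L$ be the left endpoint of its interval.
Each of these voters has $L\le\ell_i<(1+\eta)L$, so Lemma~\ref{lem:smooth} provides a family $(G^i_k)$ for her, with the common parameter $\kappa=(t-1)m/L$.
The family $Y_k:=\frac1n\sum_{i\in c}G_k^i$ is $\kappa$-consistent, and $\E Y_k\le n_c/n$.

Call a size $k<m$ \emph{small} for the class if $k\le(1+\eta)\kappa$.
Otherwise, call it \emph{large} if $k-\kappa\ge\kappa\theta_k$, and \emph{medium} if not.
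The medium sizes are consecutive integers in $(\kappa,2\kappa)$.
Let $\Delta:=\lceil\kappa/(24t^3)\rceil$.
The \emph{checkpoints} are all large sizes together with every $\Delta$-th medium size, starting from the first.
At most $24t^3+1$ checkpoints are medium.
Let $X_c$ be the maximum of $Y_k(W_k)$ over the checkpoints, or $0$ if there are none.
By Lemmas~\ref{lem:few} and~\ref{lem:large},
\begin{equation}\label{eq:class}
\Pr[X_c\ge x]\le\frac{a_c}{x}\quad\text{for all $x>0$,}\qquad\text{where }a_c:=C_1\ln^2(t+1)\,\frac{n_c}{n}.
\end{equation}

Let $k$ be a size that is not small, and let $k'$ be the largest checkpoint with $k'\le k$.
We claim that $H(\ell_i,k')\le2H(\ell_i,k)$ for each $i\in c$.
This is trivial unless $k$ is medium.
A medium size $j$ has $\kappa\theta_j>j-\kappa>\eta\kappa$, so $m-j\ge m\theta_j/2>\eta m/2$.
Whatever $W_j$ is, voter $i$ therefore approves the next candidate with probability at most
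\[
\frac{\ell_i}{m-j}<\frac{4L}{\eta m}<\frac{12t^3}{\kappa}.
\]
Since $k-k'\le\Delta-1<\kappa/(24t^3)$, she approves none of $W_k\setminus W_{k'}$ with conditional probability at least $1/2$ given $W_{k'}$.
This proves the claim.

A voter who $t$-disapproves $W_k$ also $t$-disapproves $W_{k'}$.
By Lemma~\ref{lem:smooth}(b) and the claim,
\begin{equation}\label{eq:voter}
\I[|A_i\cap W_k|<t]\le14\sqrt t\cdot H(\ell_i,k)\cdot G^i_{k'}(W_{k'})\qquad\text{for all }i\in c.
\end{equation}

\paragraph{One block.}
Let $B_b$ be the sum of $X_c$ over the classes of block $b$.
We bound it by the summation argument of \citet{SW69}.
Fix $\lambda>0$, and put $u:=\lambda/(6t^2)$.
The terms with $X_c<u$ contribute at most $\lambda/2$ in total.
By \eqref{eq:class},
\[
\E\bigl[X_c\cdot\I[u\le X_c<\lambda]\bigr]\le u\Pr[X_c\ge u]+\int_u^\lambda\Pr[X_c\ge x]\,dx\le a_c\bigl(1+\ln(6t^2)\bigr).
\]
A union bound over the events $X_c\ge\lambda$ and Markov's inequality for the remaining terms give
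\[
\Pr[B_b\ge\lambda]\le\frac{3+2\ln(6t^2)}{\lambda}\sum_{c\text{ in block }b}a_c .
\]
Summing over the blocks and using $\sum_cn_c\le n$, we obtain
\begin{equation}\label{eq:blocks}
\Pr[B_b<\lambda\text{ for all }b]\ge1-\frac{C_2\ln^3(t+1)}{\lambda}.
\end{equation}

\paragraph{All blocks.}
We need one further property of $H$:
\begin{equation}\label{eq:square}
H(2\ell,k)\le H(\ell,k)^2\qquad\text{if }2\ell\le m .
\end{equation}
To see this, let $z_1$ and $z_2$ count the members of a random committee in two disjoint sets of size $\ell$.
The left-hand side is at most $\E\bigl[\I[z_1<t]\cdot\Pr[z_2<t\mid z_1]\bigr]$.
The first factor is nonincreasing in $z_1$ and the second is nondecreasing, so this expectation is at most the product of their means.

Set $\lambda:=\alpha/(42\sqrt t)$.
We may assume that $\lambda\ge1$, as the theorem is otherwise vacuous for large enough $C$.
Suppose that the event in \eqref{eq:blocks} occurs, and fix $\ell$ and $k$.
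If $H(\ell,k)\ge1/(7\sqrt t)$, then $\alpha H(\ell,k)\ge1$ and there is nothing to prove.

Otherwise, $\ell\ge t$, so every voter with $\ell_i\ge\ell$ belongs to a class.
Such a voter has $H(\ell_i,k)<1/(7\sqrt t)$, so by Lemma~\ref{lem:smooth}(a), the size $k$ is not small for her class.
Let $b_0:=\lfloor\log_2\ell\rfloor$.
For $j\ge0$, the voters in block $b_0+1+j$ have $\ell_i>2^j\ell$, and hence $H(\ell_i,k)\le H(\ell,k)^{2^j}$ by \eqref{eq:square}.
Summing \eqref{eq:voter} over the voters with $\ell_i\ge\ell$ gives
\begin{align*}
F_t(\ell,W_k)&\le14\sqrt t\,\Bigl(H(\ell,k)\,B_{b_0}+\sum_{j\ge0}H(\ell,k)^{2^j}B_{b_0+1+j}\Bigr)\\
&\le42\sqrt t\,\lambda\,H(\ell,k)=\alpha H(\ell,k),
\end{align*}
where the second step uses $H(\ell,k)\le1/2$.
The ranking is thus $\alpha$-FVR for $t$, and \eqref{eq:blocks} gives the stated probability.
\end{proof}

\section{Discussion}

The three parameters of FVR now have separate answers.
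One rule can be optimal for every flexibility threshold, but not for every value of $t$ \citep{HPS25}.
For committee sizes, we have shown that simultaneous optimality is possible precisely when one approved member suffices.
For every other fixed $t$, committing to a ranking in advance costs only a constant factor, so the exponential decay of the guarantee in the committee size is preserved.

The main open problem is the value of this constant.
Theorem~\ref{thm:impossible} shows only that it exceeds $1$, and it may be bounded independently of $t$.
The factor $\sqrt t$ in our upper bound comes entirely from the smoothing step, while the other steps lose only logarithms.
It would also be useful to have a deterministic polynomial-time rule with a factor depending only on $t$.
Our sampling procedure certifies that no large flexible group has been neglected, but it makes no attempt to favor popular candidates.
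In practice, the $\alpha$-FVR condition may be best used as a constraint under which another objective is optimized.

\appendix

\section{Omitted Proofs}
\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:smooth}}

By a \emph{Bernoulli sum} we mean a random variable distributed as a sum of independent, not necessarily identical, Bernoulli variables.
We use two known facts.

\begin{fact}[\citealp{BBL09,Lig09}]\label{fact:rayleigh}
Let $A,B\subseteq M$, and let $W$ be obtained by shuffling a uniformly random $k$-subset of $B$ for time $\tau\ge0$.
Then $|A\cap W|$ is a Bernoulli sum.
\end{fact}

In the language of those papers, the initial distribution is strongly Rayleigh, and the shuffle is a symmetric exclusion process, which preserves this property.
Under a strongly Rayleigh distribution, the number of chosen elements in a fixed set is a Bernoulli sum.

\begin{fact}[\citealp{Dar64}]\label{fact:darroch}
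A Bernoulli sum with mean $\mu$ has a mode in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$.
If $j\le\mu<j+\frac1{j+2}$ for an integer $j\ge0$, then $j$ is a mode.
\end{fact}

Let $Z$ be a Bernoulli sum with mean $\mu\le(1+\eta)^2(t-1)$.
Then
\[
\mu\le t-1+\frac{t-1}{t^2}<t-1+\frac1{t+1}.
\]
The variance of $Z$ is at most $\mu<t$.
By Chebyshev's inequality, $Z$ lies within $2\sqrt t$ of $\mu$ with probability at least $3/4$.
This range contains at most $5\sqrt t$ integers, so a mode has probability at least $3/(20\sqrt t)\ge1/(7\sqrt t)$.
Fact~\ref{fact:darroch} now gives
\begin{equation}\label{eq:mode}
\Pr[Z<t]\ge\frac1{7\sqrt t},\qquad\text{and}\qquad\Pr[Z=t-1]\ge\frac1{7\sqrt t}\ \text{ if }\mu\ge t-1 .
\end{equation}

For part (a), take $Z=|A\cap W|$ with $W$ uniform in $\Omega_k$.
This is a Bernoulli sum by Fact~\ref{fact:rayleigh}, and its mean is $\ell k/m\le(1+\eta)^2(t-1)$.
The claim follows from \eqref{eq:mode}.

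For part (b), let $k^*:=m-\ell+t-1<m$.
Every committee of size $k>k^*$ contains at least $t$ members of $A$, and for these sizes we set $G_k:=0$.
If $k^*\le\kappa$, we are done.
Otherwise, let $G_{k^*}$ be the indicator of the event $M\setminus A\subseteq W$ on $\Omega_{k^*}$, scaled to have mean $1$, and set
\[
G_k:=Q_{k,k^*}G_{k^*}\qquad\text{for }\kappa<k\le k^*.
\]
This family is $\kappa$-consistent, and its means are at most $1$.
It remains to prove the pointwise bound for $\kappa<k\le k^*$.

First, $G_k(W)$ is a nonincreasing function of $z=|A\cap W|$, which we denote by $\gamma(z)$.
Indeed, $D^{k^*-k}G_{k^*}(W)$ is proportional to the probability that a random extension of $W$ to size $k^*$ picks up all $m-\ell-k+z$ candidates outside $A\cup W$.
This probability is nonincreasing in $z$.
Under the shuffle, $z$ is a continuous-time birth--death chain with
\[
\text{birth rate }\frac{(\ell-z)(k-z)}m,\qquad\text{death rate }\frac{z(m-\ell-k+z)}m .
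\]
Two copies of this chain that move independently until they meet, and together afterwards, never cross.
Hence $T_\tau$ preserves monotonicity in $z$.

Second, $G_k$ is the density, relative to the uniform distribution, of the following random committee $W^\circ$.
Take $M\setminus A$ together with $t-1$ random members of $A$, pass to a uniformly random $k$-subset, and shuffle for time $\tau_k-\tau_{k^*}$.
This holds because removing a random member acts on densities by $D$, and shuffling acts on them by $T_\tau$.
The distribution of $Z:=|A\cap W^\circ|$ does not depend on which $t-1$ members were taken, so $Z$ is a Bernoulli sum by Fact~\ref{fact:rayleigh}.

We compute its mean.
Before the shuffle, the expected number of members in $A$ is $k(t-1)/k^*$.
The birth rate minus the death rate is $\ell k/m-z$, so shuffling for time $\tau$ multiplies the difference between the mean and $\ell k/m$ by $e^{-\tau}$.
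Therefore,
\begin{align*}
\E Z&=\frac{\ell k}m-\left(\frac{\ell k}{m}-\frac{k(t-1)}{k^*}\right)\frac{k-\kappa}{k}\cdot\frac{k^*}{k^*-\kappa}\\
&=\frac{\ell k}m-\left(\frac{\ell k^*}{m}-(t-1)\right)\frac{k-\kappa}{k^*-\kappa}.
\end{align*}
The last expression is affine in $k$.
It equals $(t-1)\ell/L$ at $k=\kappa$ and $t-1$ at $k=k^*$.
Consequently, $t-1\le\E Z\le(1+\eta)(t-1)$.
With $W$ uniform in $\Omega_k$, inequality \eqref{eq:mode} yields
\[
\frac1{7\sqrt t}\le\Pr[Z=t-1]=\gamma(t-1)\cdot\Pr[|A\cap W|=t-1]\le\gamma(t-1)\cdot H_t(\ell,k).
\]
Every committee with fewer than $t$ members in $A$ has $G_k$-value at least $\gamma(t-1)$, which proves the bound.
\qed

\subsection{Proof of Lemma~\ref{lem:few}}

We use Doob's $L^p$ inequality for martingales and its counterpart for semigroups.

\begin{fact}[\citealp{Rota62,Ste70}]\label{fact:stein}
Let $(T_\tau)_{\tau\ge0}$ be a symmetric Markov semigroup on a finite set with the uniform distribution.
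For $f\ge0$ and $p>1$, the function $T^{\max}f:=\sup_\tau T_\tau f$ satisfies $\|T^{\max}f\|_p\le\frac p{p-1}\|f\|_p$.
\end{fact}

By scaling, assume that $\lambda=1$.
Let $w_j:=\min\{Y_{k_j},1\}$.
Define $g_J:=w_J$, and $g_j:=w_j-Q_{k_j,k_{j+1}}w_{j+1}$ for $j<J$.
Consistency implies that $0\le g_j\le1$.
Since the operators $Q_{k,k'}$ preserve means, $\sum_j\E g_j=\E w_1\le\varepsilon$.
Unrolling the definition gives
\[
w_j=\sum_{i\ge j}T_{\tau_{k_j}-\tau_{k_i}}D^{k_i-k_j}g_i .
\]

We regard a function on $\Omega_k$ as a function of the ranking through $W_k$; shuffling acts in the same way under both views.
Let
\[
\bar g_i:=\max_k\,\E[g_i(W_{k_i})\mid W_0,\dots,W_k].
\]
By \eqref{eq:steps}, we have $D^{k_i-k_j}g_i\le\bar g_i$ for $j\le i$.
As $T_\tau$ preserves order, it follows that $\max_jw_j\le\sum_iT^{\max}\bar g_i$.

Let $p>1$ and $q:=p/(p-1)$.
Fact~\ref{fact:stein} and Doob's inequality give $\|T^{\max}\bar g_i\|_p\le q^2\|g_i\|_p$.
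Using $g_i^p\le g_i$, we conclude that
\begin{align*}
\Pr\Bigl[\max_jY_{k_j}(W_{k_j})\ge1\Bigr]
&\le\E\Bigl(\sum_iT^{\max}\bar g_i\Bigr)^p
\le J^{p-1}\sum_i\E(T^{\max}\bar g_i)^p\\
&\le J^{p-1}q^{2p}\sum_i\E g_i
\le J^{p-1}q^{2p}\varepsilon .
\end{align*}
Finally, take $p=1+1/\ln(J+2)$, so that $q=1+\ln(J+2)$.
Then $J^{p-1}\le e$ and $q^{2p}\le e^2q^2$, which completes the proof.
\qed

\end{document}
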